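# COMPUTING STATIONARY SOLUTIONS OF BLOCK-SEPARABLE PIECEWISE AFFINE PROGRAMS IS PLS-COMPLETE WITH THREE COUPLING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for nonconvex programs rest on the expectation that stationary solutions are tractable when small blocks interact through few constraints. This paper tests that expectation on block-separable piecewise affine programs with rational data and linear coupling constraints. With one constraint and blocks of bounded dimension, a directional stationary solution can be computed in polynomial time. With three constraints and three variables per block, the problem is complete for the class PLS of polynomial local search problems. This hardness extends to subgradient-based stationarity and to exponentially small KKT residuals. It also persists after adding a free quadratic slack block, so it holds under all the assumptions used by Pang and Tao to prove convergence of their method. Finally, for some absolute constant $\ell_0$, computing an exact directional stationary solution with $\ell_0$ constraints is PLS-complete even when every block is univariate and concave. The case of two constraints is left open.

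**Key words.** nonconvex optimization, directional stationary points, separable programming, coupling constraints, polynomial local search

**AMS subject classifications.** 90C26, 90C60, 68Q17

## 1. Introduction

Separable programs with few coupling constraints have long been regarded as nearly convex. By the Shapley–Folkman lemma, their duality gap is controlled by the number of constraints, however many blocks there are [2, 20]. Decomposition methods now compute their stationary solutions in the limit [9, 16]. In particular, Pang and Tao [16] combined block coordinate descent with the alternating direction method of multipliers (ADMM) to obtain d(irectional)-stationary solutions when each block contains a negative pointwise maximum. Recent methods for d-stationarity include [6, 7, 13]. This paper asks whether few coupling constraints make such solutions computable in polynomial time.

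Specifically, we consider

$$\text{(1)}\qquad \text{minimize }\ \theta(x)\triangleq\sum_{i=1}^I f_i(x^i)\quad\text{subject to}\quad \sum_{i=1}^I A^ix^i=b\in\mathbb R^\ell,\quad x^i\in X^i,$$

where

- $f_i=h_i-\max_{1\le j\le J_i}g_{ij}$, with each $g_{ij}$ affine and $h_i$ the maximum of a list of affine functions;
- $X^i\subset\mathbb R^{n_i}$ is a polytope given by inequalities;
- the data are rational and written in binary, and the problem is feasible.

We also consider, for rational $\rho>0$, the version with a free last block:

$$\text{(2)}\qquad \text{minimize }\ \theta(x)+\frac\rho2\|x^{I+1}\|_2^2\quad\text{subject to}\quad \sum_{i=1}^I A^ix^i+x^{I+1}=b,\quad x^i\in X^i\ \ (i\le I).$$

Problem (2) is a regression with $\ell$ observations and nonconvex group penalties. With quadratic Bregman functions, it satisfies assumptions (A0)–(A3) and the growth condition of [16].

The closest earlier results are positive and concern $\ell=1$. Moré and Vavasis [14] find a local minimizer of a separable concave knapsack problem in $O(n\log n)$ operations, although its global solution is NP-hard. Vavasis [21] gives a polynomial algorithm for separable indefinite quadratics. On the negative side, finding a local minimizer of a quadratic program is NP-hard [1], and finding a KKT point is CLS-complete [5]. Stationarity is PLS-hard for objectives given by circuits [8], and it is hard to test for general piecewise affine functions [19, 22]. None of these negative results concerns an explicit separable objective with a fixed number of constraints.

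Our contributions are threefold.

- For $\ell=1$ and blocks of bounded dimension, d-stationary solutions of (1) and (2) are computable in polynomial time (Theorem 3.1).
- For every fixed $\ell\ge3$, computing a d-stationary or a subgradient-based stationary solution of (1) or (2) is PLS-complete, even with $n_i=3$ for all $i\le I$ (Theorem 4.4).
- For some absolute constant $\ell_0$, computing a d-stationary solution of (1) with $\ell=\ell_0$ is PLS-complete even if every $f_i$ is univariate and concave (Theorem 5.4).

Thus, unless every PLS problem is solvable in polynomial time, local minimization of piecewise affine concave knapsack problems ceases to be polynomial at a constant number of constraints. Under the same proviso, no method attains a KKT residual $\eta$ for $\ell=3$ in time polynomial in the input size and $\log(1/\eta)$. Our instances use exponentially large numbers and exponentially small tolerances, so there is no conflict with bounds polynomial in $1/\eta$, such as those of [9].

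Many equations in binary variables can be packed into one by positional weights, as in Karp's knapsack reduction [11]. The difficulty for continuous variables is that one fractional variable can absorb all the lower digits, while a barrier that forbids fractional values makes every binary point stationary. We use the coupling to cancel the barrier of exactly one block at a time. The ordering of logical gates by priority, and the use of two copies of a circuit in section 5, are borrowed from discrete local search [10, 18].

## 2. Preliminaries

### 2.1. Stationarity

A feasible point is *d-stationary* if the objective has a nonnegative directional derivative in every feasible direction. The objectives of (1) and (2) are minima of finitely many convex functions, so their d-stationary points are exactly their local minimizers.

Let $\partial$ denote the limiting subdifferential and $\mathcal N$ the normal cone. As in [16], a feasible point is *subgradient-based stationary* if zero lies in the sum of the subdifferential of the objective and the normal cone of the feasible set. Local minimizers have this property [17, Theorem 8.15]. We call $(x,z)$ an *$\eta$-KKT pair* of (1) if $x^i\in X^i$ and

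$$\Big\|\sum_iA^ix^i-b\Big\|_\infty\le\eta,\qquad \operatorname{dist}_\infty\!\big(-(A^i)^Tz,\ \partial f_i(x^i)+\mathcal N(x^i;X^i)\big)\le\eta\quad\forall i.$$

By separability and polyhedrality, every subgradient-based stationary point of (1) belongs to a $0$-KKT pair.

If $f$ is the minimum of finitely many real-valued convex functions, then each element of $\partial f(x)$ is a subgradient of one of the functions active at $x$. Indeed, a regular subgradient is a subgradient of every active function, and the assertion follows by taking limits.

### 2.2. Polynomial local search

The class PLS [10] consists of the search problems reducible in polynomial time to the following one. Given Boolean circuits computing a map $S:\{0,1\}^n\to\{0,1\}^n$ and a nonnegative integer cost $c$, find $\alpha$ such that

$$\text{(3)}\qquad c(S(\alpha))\ge c(\alpha).$$

A problem is PLS-complete if it reduces to (3) and (3) reduces to it. In *local max-cut*, one is given a graph with positive integer edge weights and seeks a cut that no single vertex move improves. This problem is PLS-complete on graphs of maximum degree five [4].

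We build all circuits from half adders, called *gates*. A gate has inputs $a,a'$, which are earlier bits or constants, and outputs $p,q$. Its *residual* is

$$\text{(4)}\qquad d=a+a'-p-2q\in[-3,2].$$

For binary values, $d=0$ exactly when $p=a\oplus a'$ and $q=aa'$. Any Boolean circuit can be rewritten with such gates at a linear cost in size.

**Proposition 2.1.** *Computing a d-stationary solution belongs to PLS for (1) with any fixed $\ell$, and for (2) with arbitrary $\ell$.*

*Proof.* For a tuple $\mathbf j=(j_i)$, replace each $f_i$ by $h_i-g_{ij_i}$. The resulting linear or convex quadratic program has an optimal value $V(\mathbf j)$ and a solution $x=x(\mathbf j)$ computable in polynomial time [12]. Let $\mathbf j^\circ$ list the least maximizing indices at $x$.

Suppose that $x$ has a feasible descent direction $d$ in (1). Then the system

$$\alpha\ge0,\qquad \sum_i\alpha_iA^id^i=0,\qquad \sum_i\alpha_if_i'(x^i;d^i)=-1$$

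is solvable, so it has a solution with at most $\ell+1$ positive entries. In those positions, replace $j_i^\circ$ by a maximizing index that realizes $f_i'(x^i;d^i)$. The new tuple $\mathbf j'$ has the feasible descent direction $(\alpha_id^i)$ at $x$. Hence $V(\mathbf j')<\theta(x)\le V(\mathbf j)$. For (2), eliminate the slack. The directional derivative is then additive over the blocks, and changing one position suffices.

Define the successor of $\mathbf j$ to be the best tuple that differs from $\mathbf j^\circ$ in at most $\ell+1$ positions for (1), or in at most one position for (2). The values $V$ have polynomial bit length, so they can be shifted, scaled and rounded to nonnegative integers without changing their order. Any solution of (3) now yields a d-stationary point. ∎

## 3. One coupling constraint

Let $\ell=1$ and define

$$F_i(y)\triangleq\min\{f_i(x^i)\mid x^i\in X^i,\ A^ix^i=y\}\qquad\text{on }[l_i,u_i]\triangleq A^iX^i.$$

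This is the minimum of $J_i$ convex piecewise affine functions. For bounded $n_i$, it can be listed in polynomial time by enumerating vertices. It suffices to find a local minimizer of $\sum_iF_i(y_i)$ subject to $\sum_iy_i=b$, because minimizers in the fibers lift it to a local minimizer of (1). For (2), we add the slack $y_0$ with $F_0(y_0)=\rho y_0^2/2$.

A *segment* of block $i\ge1$ is a maximal open interval on which $F_i$ is affine. Write $r_i\triangleq b-\sum_{k\ne i}y_k$. The following sweep is inspired by Novshek's construction of Cournot equilibria [15].

---

**Algorithm 1.** The slope sweep.

Set $y_i=l_i$ for $i\ge1$. For (2), set $y_0=-\infty$.

**for** each segment $(p,q)$ of each block $i\ge1$, in nondecreasing order of the slope $\sigma$, **do**

  Step 1. For (2), set $y_0\leftarrow\min(\sigma/\rho,r_0)$.

  Step 2. If $r_i>p$, set $y_i\leftarrow\max(y_i,\min(q,r_i))$.

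**end for**

For (2), set $y_0\leftarrow r_0$. **Return** $y$.

---

**Theorem 3.1.** *If $\ell=1$ and the block dimensions are bounded, then a d-stationary solution of (1) or (2) can be computed in polynomial time.*

*Proof.* Each $y_i$ is nondecreasing, each $r_i$ is nonincreasing, and $y_i\le r_i$. Once a segment of block $i$ has been processed, it therefore remains disjoint from $(y_i,r_i)$. If the final sum in (1) were less than $b$, this would force $y_i=u_i$ for all $i$, contradicting feasibility. So the output $y^*$ is feasible.

Let $i\ge1$ with $y_i^*<u_i$, and consider the segment immediately to the right of $y_i^*$. No coordinate $k\ne i$ changes after this segment is processed. Otherwise we would have $y_i\le y_i^*<r_i$ just after that step, and the segment would meet $(y_i,r_i)$.

If $k\ge1$ and $y_k^*>l_k$, then the left derivative $F_k'(y_k^*-)$ is the slope at which $y_k$ received its final value. Also $\rho y_0\le\sigma$ after every execution of Step 1. Hence

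$$F_k'(y_k^*-)\le F_i'(y_i^*+)$$

for every $k\ne i$ whose coordinate can be decreased. This inequality also holds for $i=0$: when $y_k$ last increased, the sum was below $b$, so Step 1 had just set $\rho y_0=\sigma$. These inequalities give a nonnegative derivative in every feasible direction. ∎

## 4. Three coupling constraints

The reduction has two stages. We first rewrite local max-cut so that the bits interact only through one weighted sum. We then use two more coordinates to carry out the bit flips continuously.

### 4.1. Local search through one aggregate

**Lemma 4.1.** *From an instance of local max-cut of maximum degree five, one can compute in polynomial time vectors $c,w\in\mathbb Z^N$ and a list of disjoint closed intervals $J_R$ with integer endpoints. Each index $R$ has an integer height $H_R$, and either is terminal or has a pivot $k_R\in\{1,\dots,N\}$. For every $s\in\{0,1\}^N$:*

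(a) *$w^Ts$ lies in one of the intervals, whose index we denote by $R(s)$;*

(b) *if $R(s)$ is terminal, then designated bits of $s$ form a locally maximal cut;*

(c) *otherwise, flipping bit $k_{R(s)}$ lowers $E(s)\triangleq c^Ts+H_{R(s)}$ by at least $6$.*

*Proof.* Let the vertices be $1,\dots,n$, with edge weights $\omega_e$ of sum $W$. Each vertex $v$ has a cut bit $s_v$ and two copies $a_v,a_v'$. Each edge $e$ has a gate whose inputs are the cut bits of its ends and whose outputs are $p_e,q_e$. A separate circuit takes the cut bits as inputs and outputs in binary the number $\iota$ of an improving vertex, or $0$ if there is none. A state $s$ assigns arbitrary values to all these bits. We may assume that $0\le\iota\le2n$ in every state.

*Digits and intervals.* List the *digits* $d_1,\dots,d_G$ in this order: the copy digits $\delta_v=s_v-a_v$ and $\delta_v'=s_v-a_v'$, the edge residuals, and the circuit residuals in topological order. Call the copy and edge digits *upper* digits. With $B=4n+10$, put

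$$t=\sum_{g=1}^GB^{G+1-g}d_g+\iota.$$

This is an affine function of $s$. Translating all intervals at the end removes its constant term.

The *reading* of a list $(d_1,\dots,d_G,\iota)$ is its shortest prefix that contains twelve nonzero upper digits, or contains a nonzero circuit digit, or is the whole list. There are polynomially many possible readings, and none is a prefix of another. For a reading $R$, let $J_R$ be the interval spanned by the values of $t$ when the remaining entries range over $[-3,2n]$. Since $2n+3<B-1$, these intervals are disjoint. This gives (a).

*Repairs.* Repair a nonzero copy digit by flipping the copy. Repair a nonzero residual by flipping $p$ if the residual is odd, and $q$ otherwise. By (4), an odd residual becomes even and an even one becomes zero. No earlier digit changes.

If the first nonzero digit in a group of digits is $d_g$, give the group the *rank* $2(G-g)+2$ when $d_g$ is odd and $2(G-g)+1$ when it is even. A group of zeros has rank $0$. Repairing the first nonzero digit strictly lowers the rank.

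*Tame readings.* Call $v$ *exposed* if $(\delta_v,\delta_v')\ne(0,0)$. The sign of a nonzero copy digit reveals $s_v$. Call a reading *tame* if it has at most eleven nonzero upper digits and both ends of each edge with nonzero residual are exposed. For such an edge, the reading determines both cut bits and, by parity, $p_e$. Put $C=2G+21$ and $c^Ts=-C\sum_e\omega_ep_e$. For tame $R$, put

$$H_R=\Phi_R+C\sum_{e=\{u,v\}:\ d_e\ne0}\omega_e\,\big(p_e-(s_u\oplus s_v)\big).$$

Then $E(s)=-C\,\mathrm{cut}(s)+\Phi_R$. Let $r$ be the rank of the group of all gate residuals, which is determined by the reading. We define $\Phi_R\in[0,C-1]$ and the pivot as follows.

1. If $r>0$, set $\Phi_R=20+r$ and repair the first nonzero residual.
2. If $r=0$ and $\iota\notin\{1,\dots,n\}$, set $\Phi_R=0$ and declare $R$ terminal. All gates are correct, so (b) holds.
3. If $r=0$ and $\iota=v$, consider the target pattern in which $\delta_u\ne0$ for $u=v$ and its neighbors, and all other copy digits vanish. Let $\Phi_R\le17$ count the copy digits whose status, zero or nonzero, differs from the target. If $\Phi_R>0$, flip the copy of one such digit, choosing a nonzero digit when possible. If $\Phi_R=0$, flip $s_v$.

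Every move other than a flip of $s_v$ preserves tameness and the cut, and lowers $\Phi$. A flip of $s_v$ increases the cut. It leaves $v$ exposed through $\delta_v'$, and there are then six nonzero copy digits and at most five nonzero edge digits, all on edges at $v$. So the new reading is tame. In every case $E$ drops by at least $1$.

*Other readings.* Set $H_R=C(W+1)r^*$, where $r^*\ge1$ is the rank of the group of all digits, and repair the first nonzero digit. Here $E\ge C$, whereas $E\le C-1$ at tame readings. If the new reading is also not tame, then $E$ drops by at least $C(W+1)-CW=C$.

Multiplying $c$ and all heights by $6$ gives (c). ∎

### 4.2. The continuous instance

Write points of $\mathbb R^3$ as $(u_1,u_2,t)$. The instance of (1) is

$$\text{(5)}\qquad \text{minimize }\ F(y)+\sum_{i=1}^Nf_i(x^i)\quad\text{subject to}\quad\sum_{i=1}^Nx^i-y=0,\quad x^i\in X,\ y\in Y.$$

It uses constants $L,\Lambda,M$ and cubes $X,Y$, which are fixed below.

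*The bit blocks.* For $\sigma\in\{0,1\}$, let $m_{i\sigma}=4i-2+\sigma$ and $m_{i\sigma}'=4i-3+3\sigma$. Define the following vertices and costs.

| Vertex | Position | Cost |
|---|---|---|
| $P_{i\sigma}$ | $(0,0,\sigma w_i)$ | $\sigma c_i$ |
| $Q_{i\sigma}$ | $(1,m_{i\sigma},\sigma w_i)$ | $\Lambda m_{i\sigma}^2+\sigma c_i$ |
| $S_{i\sigma}$ | $(1,m_{i\sigma}',(1-\sigma)w_i)$ | $\Lambda(m_{i\sigma}')^2+(1-\sigma)c_i$ |

The *arc* $(i,\sigma)$ is the path $P_{i\sigma}Q_{i\sigma}S_{i\sigma}P_{i,1-\sigma}$, oriented in this order. The two arcs of bit $i$ form a loop with six edges. For each edge $\mathsf e$, choose an affine function $a_{\mathsf e}$ on $\mathbb R^3$ that matches the costs at its ends. Set

$$f_i(x)=\min_{\mathsf e}\,\big[a_{\mathsf e}(x)+M\operatorname{dist}_1(x,\mathsf e)\big],$$

where $\mathsf e$ ranges over the edges of loop $i$. A block at $P_{i0}$ or $P_{i1}$ is *at rest*.

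*The coordinating block.* For a polynomial $\pi(m)=m^2-\alpha m-\beta$, let $\lambda_\pi=\alpha u_2+\beta u_1$. At $(u_1,u_2)=(1,m)$ this form equals $m^2-\pi(m)$. Let $F$ be the minimum of the following convex *pieces*, each with its own polynomial:

$$\begin{aligned}
F^{\rm end}_R&=H_R+L\operatorname{dist}(t,J_R), &&\pi=m^2,\\
F^{\rm out}_R&=-\Lambda\lambda_\pi+H_R+L\operatorname{dist}(t,J_R)-u_1, &&\pi=(m-m_{k0})(m-m_{k1}),\\
F^{\rm mid}_{R\sigma}&=-\Lambda\lambda_\pi+\Lambda+H_R-2+L\operatorname{dist}(t-\tau ew_k,J_R)-\tau(ec_k+1), &&\pi=(m-m_{k\sigma})(m-m_{k\sigma}')-1,\\
F^{\rm in}_{Rk\sigma}&=-\Lambda\lambda_\pi+H_R+1+L\operatorname{dist}(t,J_R)+u_1, &&\pi=(m-m_{k\sigma}')^2.
\end{aligned}$$

The first line is present for terminal $R$. The next two are present for nonterminal $R$, with $k=k_R$. The last is present for all $R,k,\sigma$. Here $e=1-2\sigma$ and $\tau=e(m_{k\sigma}u_1-u_2)$, so that $\tau=0$ at $Q_{k\sigma}$ and $\tau=1$ at $S_{k\sigma}$.

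*The constants.* Choose them in the following order.

1. Put $L=2\max_R|H_R|+\|c\|_\infty+6$. Let $D\ge1$ bound the $\ell_1$ lengths of the edges.
2. Let $L_1$ bound the maximum norms of the subgradients of the pieces with the term $-\Lambda\lambda_\pi$ removed. Put $\Lambda=\|c\|_\infty+L_1D+1$.
3. Let $M_0$ bound the maximum norms of the subgradients of the full pieces. Put $M=\max_{\mathsf e}\|\nabla a_{\mathsf e}\|_\infty+M_0+4$ and $\eta=1/(12(M_0+D))$.
4. Let $X=[-\beta_0,\beta_0]^3$ contain all loops in its interior, and let $Y=[-N\beta_0-2,N\beta_0+2]^3$.

All these numbers have polynomial bit length. The identity

$$\min_j\phi_j=\sum_j\phi_j-\max_j\sum_{j'\ne j}\phi_{j'}$$

puts $F$ and each $f_i$ in the form required in (1). The affine pieces of these sums can be listed in polynomial time, because they come from an arrangement of polynomially many planes in $\mathbb R^3$.

### 4.3. Hardness proof

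Fix an $\eta$-KKT pair $((x,y),z)$ of (5). Approximate feasibility places $y$ in the interior of $Y$. Hence some piece $F^*$ active at $y$ has a subgradient $v$ at $y$ with $\|v-z\|_\infty\le\eta$. Let $\pi$ be the polynomial of $F^*$. We first locate the bit blocks.

**Lemma 4.2.** *There are vertices $\hat x^i$ of the loops with $\|\hat x^i-x^i\|_\infty\le\eta/N$ such that:*

(a) *if $F^*$ is of type* end *or* in*, then all of them are at rest;*

(b) *if $F^*=F_R^{\rm out}$, then $\hat x^k\in\{Q_{k0},Q_{k1}\}$ for $k=k_R$, and the others are at rest;*

(c) *if $F^*=F_{R\sigma}^{\rm mid}$, then $\hat x^k=S_{k\sigma}$ for $k=k_R$, and the others are at rest.*

*Proof.* Take $g\in\partial f_i(x^i)$ and $\nu\in\mathcal N(x^i;X)$ with $\|g+\nu+z\|_\infty\le\eta$. The vector $g$ is a subgradient of the term of some active edge $\mathsf e$. If $x'$ is an $\ell_1$-nearest point of $\mathsf e$, then

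$$(M-\|\nabla a_{\mathsf e}\|_\infty)\|x^i-x'\|_1\le(g+\nu)^T(x^i-x')\le(M_0+3)\|x^i-x'\|_1.$$

Thus $x^i\in\mathsf e$ and $\nu=0$. By the definition of $\partial f_i$, there is a point $\hat x^i$ within $\eta/N$ of $x^i$ with a regular subgradient $\hat g$ satisfying $\|\hat g+v\|_\infty\le3\eta$. The same estimate shows that $\hat x^i$ lies on an edge active at $\hat x^i$.

Parametrize each edge by $[0,1]$. Let $\Theta_i$ be the function on the loop equal to the interpolated cost plus $v^Tx$. The interpolated cost majorizes $f_i$, with equality at $\hat x^i$. Consequently,

$$\text{(6)}\qquad\text{both one-sided slopes of }\Theta_i\text{ away from }\hat x^i\text{ are at least }-3\eta D>-1.$$

Define the *reduced cost* along an arc by interpolating the values $0,\pi(m_{i\sigma}),\pi(m_{i\sigma}'),0$. The slope of $\Theta_i$ equals $\Lambda$ times the integer slope of the reduced cost, up to an error of at most $\|c\|_\infty+L_1D=\Lambda-1$. By (6), $\hat x^i$ is therefore a local minimizer of the reduced cost.

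If the two middle values of an arc are positive and distinct, then the arc has no interior local minimizer. Inspection of the polynomials shows that this covers every arc except the following ones.

| Type of $F^*$ | Exceptional arcs | Values | Local minimizers on loop $k$ |
|---|---|---|---|
| out | $(k,0)$ and $(k,1)$ | $0,0,2,0$ | the edges $P_{k0}Q_{k0}$ and $P_{k1}Q_{k1}$ |
| mid | $(k,\sigma)$ | $0,-1,-1,0$ | the edge $Q_{k\sigma}S_{k\sigma}$ |
| in | $(k,\sigma)$ | $0,1,0,0$ | the edge $S_{k\sigma}P_{k,1-\sigma}$ and the point $P_{k\sigma}$ |

In the direction of each edge in the last column, the argument of the distance term of $F^*$ is constant. That term therefore contributes nothing to the slope of $\Theta_k$, whichever subgradient $v$ is used. The terms in $\Lambda$ cancel as well.

The forward slope that remains is $-1$ in all three cases. For types out and in, it comes from the term $\mp u_1$. For type mid, it is $ec_k-(ec_k+1)$. By (6), the only point of such an edge that $\hat x^k$ can occupy is its forward end. ∎

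**Lemma 4.3.** *The piece $F^*$ is of type* end*, and $\hat x^i=P_{is_i}$ for a state $s$ with $R(s)$ terminal.*

*Proof.* Put $\hat y=\sum_i\hat x^i$. Then $\|\hat y-y\|_1\le6\eta$. Since $F^*(y)=F(y)$, we have

$$\text{(7)}\qquad F^*(\hat y)-F(\hat y)\le12M_0\eta<1.$$

We exclude three of the four types by finding a piece that is lower by at least $1$ at $\hat y$.

Suppose that $F^*=F_R^{\rm out}$ and $\hat x^k=Q_{k\sigma}$. Direct substitution gives $F^{\rm mid}_{R\sigma}(\hat y)=F^*(\hat y)-1$.

Suppose that $F^*=F_{R\sigma}^{\rm mid}$. Let $s$ consist of the resting bits together with $s_k=\sigma$, and let $s'$ result from flipping bit $k$. Then $\hat y=(1,m_{k\sigma}',w^Ts')$ and

$$F^*(\hat y)-F^{\rm in}_{R(s')k\sigma}(\hat y)=H_R-ec_k-H_{R(s')}-5+L\operatorname{dist}(w^Ts,J_R).$$

If $R=R(s)$, this equals $E(s)-E(s')-5\ge1$ by Lemma 4.1(c). Otherwise the distance is at least $1$, and the choice of $L$ gives the same bound.

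Suppose that $F^*=F^{\rm in}_{Rk\sigma}$. All blocks are at rest, and the piece of type out or end with the same $R$ is lower by $1$.

Hence $F^*=F_R^{\rm end}$ and $\hat y=(0,0,w^Ts)$. Since $F(\hat y)\le H_{R(s)}$, inequality (7) and the choice of $L$ force $R=R(s)$. ∎

**Theorem 4.4.** *Fix $\ell\ge3$. For each of (1) and (2), computing a d-stationary solution and computing a subgradient-based stationary solution are both PLS-complete, even when $X^1,\dots,X^I$ are cubes in $\mathbb R^3$. Under the same restriction, computing an $\eta$-KKT pair of (1) is PLS-hard when $\eta>0$ is given in binary.*

*Proof.* Membership follows from Proposition 2.1. For hardness it suffices to take $\ell=3$, since zero rows can be added.

From an $\eta$-KKT pair of (5), read $s_i=1$ exactly when $|x^i_3|>1/2$. By Lemma 4.3, this recovers every bit with $w_i\ne0$ of a terminal state. The other bits do not affect $R(s)$. Lemma 4.1(b) now gives a locally maximal cut. This proves all assertions about (1).

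For (2), add the slack to (5) and take $\rho=2M_0/\eta$. A subgradient-based stationary point satisfies the block inclusions exactly, with $z=\rho(\sum_ix^i-y)$. In particular, $z=v+\nu$ with $v\in\partial F(y)$ and $\nu\in\mathcal N(y;Y)$. Since $\sum_ix^i\in Y$, we have $\nu^Tz\le0$. Hence $\|z\|_2\le\|v\|_2\le2M_0$, and so $\|\sum_ix^i-y\|_\infty\le\eta$. Thus the point gives an $\eta$-KKT pair of (5). ∎

## 5. Univariate concave blocks

The loops of section 4 are unavailable when each block is one variable. We replace them by bits that are written and erased in a fixed order.

A *network* is a sequence of nodes. Each node applies a univariate continuous piecewise affine function, given by its breakpoints, to an affine function of the variables and of the earlier outputs. The last output is the value of the network. Note that $\min(\alpha,\beta)=\alpha-(\alpha-\beta)_+$ requires a bounded number of nodes.

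**Lemma 5.1.** *Fix $m$. Consider minimizing $\sum_j\phi_j(x_j)+\Phi(x)$ over a box, where the $\phi_j$ are concave and piecewise affine and $\Phi$ is a network with $m$ nodes. Finding a local minimizer reduces in polynomial time to finding one for an instance of (1) with $\ell=2m$ and univariate concave blocks.*

*Proof.* Treat the nodes in order. Let the function $g$ of a node have breakpoints $\beta_0<\dots<\beta_J$ and slopes $\sigma_1,\dots,\sigma_J$. We take $[\beta_0,\beta_J]$ to contain every value of its argument over the box of the variables introduced so far.

Introduce $p\in[\beta_0,\beta_J]$ and the usual incremental variables $\xi_j\in[0,\beta_j-\beta_{j-1}]$. Impose two equations: $p$ equals the argument of the node, and $p=\beta_0+\sum_j\xi_j$. Replace the output by $g(\beta_0)+\sum_j\sigma_j\xi_j$.

Call the node *ordered* if each positive $\xi_j$ has all its predecessors at their upper bounds. Its output is then $g(p)$. Let $C(p)$ be the value of $\sum_jj\xi_j$ at the ordered filling. This function is convex. Add $M'(\sum_jj\xi_j-C(p))$ to the objective, which is now separable and concave.

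Suppose that some node is not ordered, and take the last such node. Shift a small amount $\epsilon$ from a later $\xi_j$ to an earlier one, and update all later nodes, keeping them ordered. The penalty falls by at least $M'\epsilon$. The rest of the objective changes by at most $K'\epsilon$, where $K'$ is obtained from the slopes and coefficients and is independent of $M'$.

For $M'>K'$, all nodes are therefore ordered at a local minimizer. Since the ordered filling depends continuously on $x$, the vector $x$ is a local minimizer of the original problem. ∎

### 5.1. Registers

Take an instance of (3), given by one circuit with at least one gate. A *register* consists of $x\in[0,1]^N$ and a scalar *head* $y$. The vector $x$ lists the $n$ inputs and then the gate outputs in topological order, with $p$ before $q$. There are two ways to check a register.

- In *free mode*, the checks are the gate residuals, and $h_0=n+1$.
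- In *copy mode*, with parameter $r\in[0,1]^n$, the checks are $r_j-x_j$ for $j\le n$, followed by the gate residuals, and $h_0=1$.

Let $d_1,\dots,d_G$ be the checks. Each bit $h\ge h_0$ first occurs in a check $g(h)$, with coefficient $-\gamma_h\in\{-1,-2\}$. Put $t=\sum_g100^{G-g}d_g$, and let $Z_h$ be $t/(\gamma_h100^{G-g(h)})$ truncated to $[-5,5]$.

Let $\langle\xi\rangle$ be the distance from $\xi$ to $\mathbb Z$. Let $\operatorname{rd}(\xi)$ be the nearest integer when $\langle\xi\rangle\le1/4$, interpolated linearly elsewhere. With $u=\sum_jx_j$ and $L=100N$, define for $h_0\le h\le N$

$$\begin{aligned}
R_h^-&=5(N+h)+(y-h+1),\\
R_h^+&=5(N+1-h)+(h-y)+2\operatorname{dist}\big(\operatorname{rd}(Z_h+u)-u,\,2\mathbb Z\big)\\
&\qquad+L(|Z_h|-4)_++L\big(\langle Z_h+u\rangle-\tfrac14\big)_+.
\end{aligned}$$

Let $K$ bound the slopes of all $R_h^\pm$ and of $L|t|$ in each $x_j$ and $r_j$, in both modes. Choose $\tau\ge K+2$, $\lambda\ge2N\tau+K+1$ and $M\ge2$. With $\tau_j=(N+1-j)\tau$, put

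$$T=\sum_j\tau_j\langle x_j\rangle,\qquad B_h=T-\tau_h\langle u\rangle+\lambda^{-h}\sum_j\lambda^jx_j+M\operatorname{dist}(y,[h-1,h]).$$

On $[0,1]^N\times[0,N]$, let $\Psi$ be the minimum of the functions

$$P_h^\pm=B_h+R_h^\pm\quad(h_0\le h\le N),\qquad P^0=T+L|t|+M|y-N|.$$

Call the register *finished* if $x$ is binary, all checks vanish, and $y=N$.

**Lemma 5.2.** *Use free mode, or copy mode with binary $r$. At a finished point, $\Psi=0$. At any other point, $\Psi$ has derivative at most $-1$ in some feasible unit coordinate direction. Moreover, $\Psi\le10N+3$ whenever $x$ is binary and $y=N$.*

*Proof.* If $x$ is binary and $y=N$, all the functions are nonnegative and $P_N^-\le10N+3$. At a finished point, $P^0=0$. It remains to show that the point is finished whenever an active function has no feasible coordinate direction of slope at most $-1$.

If that function is $P^0$, then $\tau_j\ge K+2$ forces $x$ to be binary, and also $y=N$. Since $L>10N+3$, activity gives $t=0$. The checks are integers in $[-3,2]$, so they all vanish.

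Now let the function be $P_h^\pm$. Moving a fractional $x_j$ with $j<h$ toward a nearest endpoint gives a slope at most $-\tau_j+\tau_h+1+K\le-1$. Decreasing a positive $x_j$ with $j>h$ gives a slope at most $-\lambda+2N\tau+K\le-1$. So the bits before $h$ are binary and those after $h$ are zero. It follows that $T-\tau_h\langle u\rangle=0$ for every $x_h\in[0,1]$, and $B_h$ has slope $1$ in $x_h$. The slopes in $y$ force $y=h$ for $P_h^+$ and $y=h-1$ for $P_h^-$.

Call a bit *correct* if it has the value prescribed by $r$ or by the inputs of its gate. Call the *prefix* correct if bits $h_0,\dots,h-1$ are correct. The checks after $g(h)$ contribute at most $3/99$ in absolute value to $Z_h$ before truncation. There are three cases.

- Some check before $g(h)$ is nonzero. Then $|Z_h|=5$, and the $L$ terms of $R_h^+$ total at least $L$.
- Those checks vanish, but $h$ is the output $q$ of a gate whose output $p$ is incorrect. Then $\langle Z_h+u\rangle\ge\frac12-\frac3{99}$, and the $L$ terms total at least $L/5$.
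- The prefix is correct. Then $|Z_h-(m-x_h)|\le3/99$ for all $x_h\in[0,1]$, where $m\in\{0,1,2\}$ has the parity of the correct value $x_h^*$. The $L$ terms vanish, and the distance term of $R_h^+$ equals $2|x_h-x_h^*|$.

Suppose that the active function is $P_h^-$. Its slope in $x_h$ forces $x_h=0$, and $P_h^-\ge5(N+h)$. If $h>h_0$, then $P_{h-1}^-\le5(N+h)-2$. If $h=h_0$, the prefix is correct and $R_h^+\le5N+3<R_h^-$. Both cases contradict activity.

Suppose that the active function is $P_h^+$. Since $L/5>10N+1\ge R_h^-$, activity forces the prefix to be correct. Moving $x_h$ toward $x_h^*$ would have slope at most $-1$, so $x_h=x_h^*$. If $h<N$, then

$$P_{h+1}^+\le5(N-h)+4<5(N+1-h)\le P_h^+,$$

which again contradicts activity. Hence $h=N$, and the register is finished. ∎

**Lemma 5.3.** *For a sufficiently large $M$ of polynomial bit length, $\Psi-T$ is a network in $(x,y,r)$ that can be constructed in polynomial time. Its number of nodes is bounded by an absolute constant.*

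*Proof.* First regard $h$ as an additional input. The formulas for

$$P_h^\pm-T-M\operatorname{dist}(y,[h-1,h])$$

use a bounded number of operations. Apart from affine combinations and univariate functions with $O(N)$ breakpoints, they involve only products $a_h\xi$, where $a_h$ is a tabulated coefficient and $|\xi|\le\xi_0$ for a known $\xi_0$. Such a product is the single node $g(h+\xi/(4\xi_0))$, where $g(h+\zeta)=4\xi_0a_h\zeta$ for integer $h$ and $|\zeta|\le1/4$.

Let $\Gamma$ bound the absolute values of these networks for all real $h\in[h_0,N]$. It does not depend on $M$. Take $M>8\Gamma$.

For each parity, feed the networks a piecewise affine function of $y$ with values in $[h_0,N]$ that equals $h$ on $[h-\frac54,h+\frac14]$ for every $h$ of that parity. Let this function be constant to the left of the first such interval. Add $M$ times the distance from $y$ to the union of the corresponding intervals $[h-1,h]$. Finally, take the minimum over both signs, both parities and $P^0-T$.

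If $y\ge h_0-1$, some interval contains $y$. Terms whose distance exceeds $1/4$ then cannot be minimal, either here or in $\Psi-T$, and the remaining terms coincide. If $y<h_0-1$, only $h=h_0$ and $P^0$ can be minimal in either expression. ∎

### 5.2. Hardness proof for univariate blocks

**Theorem 5.4.** *There is an absolute constant $\ell_0$ such that computing a d-stationary solution, or equivalently a local minimizer, of (1) is PLS-complete when $\ell=\ell_0$ and every $f_i$ is a univariate concave piecewise affine function on an interval.*

*Proof.* Membership follows from Proposition 2.1. For hardness, take two registers $a$ and $a'$. Let $\bar S(a)$ and $\bar c(a)$ be the linear functions that read the successor and the cost from the output bits of $a$. Put $C=10N+4$. Let $\Omega\ge1$ exceed $nK$ plus $C$ times the largest coefficient of $\bar c$.

Use $\tau=K+2$ in free mode and $\tau=\Omega(K+2)$ in copy mode, with $\lambda$ and $M$ chosen accordingly. Define

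$$\mathcal E(a,a')=\Omega\,\Psi^{\rm free}(a)+C\bar c(a)+\Psi^{\rm copy}\big(a';\,r=\bar S(a)\big),$$

and minimize $\min\{\mathcal E(a,a'),\mathcal E(a',a)\}$.

By the choice of the two values of $\tau$, the terms $T$ contribute the same separable concave function to both branches. By Lemma 5.3, what remains is a network with a bounded number of nodes. Lemma 5.1 therefore applies, with an absolute bound on the number of constraints.

Consider a local minimizer, and assume by symmetry that $\mathcal E(a,a')$ is active. The point is then a local minimizer of this branch. Lemma 5.2 and the choice of $\Omega$ show that $a$ is finished in free mode. Let $\alpha$ be its input. Then $\bar S(a)=S(\alpha)$ is binary, so $a'$ is finished in copy mode, with input $S(\alpha)$. Therefore

$$C\,c(\alpha)=\mathcal E(a,a')\le\mathcal E(a',a)\le C\,c(S(\alpha))+10N+3.$$

The costs are integers, so $\alpha$ solves (3). ∎

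## 6. Conclusions

For piecewise affine blocks of bounded dimension, d-stationary solutions are computable in polynomial time with one coupling constraint, and computing them is PLS-complete with any fixed number from three on. A free quadratic last block ensures that the method of [16] applies, but it does not change this classification.

We have not settled $\ell=2$. Section 4 uses one coordinate to carry the data and two to select the moving block, and we do not know whether these roles can share a plane. We have made no attempt to minimize $\ell_0$. Unlike Theorem 4.4, Theorem 5.4 is proved only for exact d-stationarity in problem (1). Neither theorem addresses Clarke stationarity or smooth objectives.

## References

[1] A.A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[2] J.-P. Aubin and I. Ekeland, *Estimates of the duality gap in nonconvex optimization*, Math. Oper. Res., 1 (1976), pp. 225–245.

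[3] A.A. Schäffer and M. Yannakakis, see [18].

[4] R. Elsässer and T. Tscheuschner, *Settling the complexity of local max-cut (almost) completely*, in Proc. ICALP, 2011, pp. 171–182.

[5] J. Fearnley, P.W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proc. STOC, 2024.

[6] Z. Feng and Y. Yuan, *A perturbed DCA for computing d-stationary points of nonsmooth DC programs*, arXiv:2601.02084, 2026.

[7] D. Greenstein and N. Hallak, *Achieving directional-stationarity from a single random direction step*, arXiv:2605.22045, 2026.

[8] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, in Proc. COLT, 2023.

[9] B. Jiang, T. Lin, S. Ma, and S. Zhang, *Structured nonconvex and nonsmooth optimization: Algorithms and iteration complexity analysis*, Comput. Optim. Appl., 72 (2019), pp. 115–157.

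[10] D.S. Johnson, C.H. Papadimitriou, and M. Yannakakis, *How easy is local search?*, J. Comput. System Sci., 37 (1988), pp. 79–100.

[11] R.M. Karp, *Reducibility among combinatorial problems*, in Complexity of Computer Computations, Plenum, New York, 1972, pp. 85–103.

[12] M.K. Kozlov, S.P. Tarasov, and L.G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys., 20 (1980), pp. 223–228.

[13] H.A. Le Thi, V.N. Huynh, and T. Pham Dinh, *Finding directional stationary points of DC programs*, arXiv:2605.15838, 2026.

[14] J.J. Moré and S.A. Vavasis, *On the solution of concave knapsack problems*, Math. Program., 49 (1991), pp. 397–411.

[15] W. Novshek, *On the existence of Cournot equilibrium*, Rev. Econom. Stud., 52 (1985), pp. 85–98.

[16] J.-S. Pang and M. Tao, *Decomposition methods for computing directional stationary solutions of a class of nonsmooth nonconvex optimization problems*, SIAM J. Optim., 28 (2018), pp. 1640–1669.

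[17] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[18] A.A. Schäffer and M. Yannakakis, *Simple local search problems that are hard to solve*, SIAM J. Comput., 20 (1991), pp. 56–87.

[19] L. Tian and A.M.-C. So, *Testing approximate stationarity concepts for piecewise affine functions*, arXiv:2501.03224, 2025.

[20] M. Udell and S. Boyd, *Bounding duality gap for separable problems with linear constraints*, Comput. Optim. Appl., 64 (2016), pp. 355–378.

[21] S.A. Vavasis, *Local minima for indefinite quadratic knapsack problems*, Math. Program., 54 (1992), pp. 127–153.

[22] Y. Ye, *Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses*, arXiv:2605.10219, 2026.
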